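\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{recalled}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{clock}}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{path}}}
\newcommand{\Ex}{\mathcal{E}_{\mathrm{exit}}}

\title{Sphere-Exit Coupling:\\ Proving Convergence of SORBES Using One Brownian Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of PepCompass says that its sampler, SORBES, converges to stopped Riemannian Brownian motion on an event of high probability, given a curvature bound and a short horizon. The existing argument compactifies the manifold, imports a functional limit theorem, and controls exits by comparison geometry. We give a direct proof using a \textbf{Sphere-Exit Coupling}, which reads every step of the sampler off the Brownian path that drives the limit. The distance between the two processes splits into a \textbf{clock error}, a \textbf{path error} and an \textbf{exit error}, each bounded in a few lines of It\^o calculus. Convergence holds with no exceptional event, no curvature assumption and no restriction on the horizon.
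\end{abstract}

\section{Introduction}

Limit theorems for random walks on manifolds are usually proved indirectly. One shows that generators converge and then appeals to a general theorem about laws on path space. An absorbing boundary adds a second difficulty, because nearby paths may be stopped at very different times.

Both difficulties arise for \textbf{SORBES}, the second-order walk with which \citet{pep} explore the latent space of a peptide decoder. Their Theorem~2.1 handles the first by passing to a compact manifold and citing \citet{schwarz}. It handles the second by discarding the paths that reach the boundary and estimating their probability from the Ricci curvature.

We instead build the walk and its limit from the same noise and subtract them. Each step of SORBES uses a uniform point on a small sphere, and Euclidean Brownian motion supplies such a point whenever it leaves a ball centred at its starting position. Under this \textbf{Sphere-Exit Coupling}, It\^o's formula turns the Christoffel term of the update into the drift of Riemannian Brownian motion. In the \emph{interior}, Gronwall's inequality keeps the two processes together. At the \emph{boundary}, one exponential test function shows that they stop at nearly the same time.

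These devices are classical. The embedding goes back to \citet{skorokhod} and \citet{muller}, and the closest precedents are \citet{milstein}, \citet{fukasawa} and \citet{armstrong} (Appendix~\ref{app:related} discusses related work). Our contribution is to combine them into a short proof of the whole theorem that quotes no limit theorem for processes.

\section{Methods}

\subsection{Background}\label{sec:background}

\paragraph{The manifold.}
\citet[Appendix~C]{pep} construct $M_z^\kappa$ as an affine image of a Euclidean ball of dimension $k=k_z^\kappa\ge1$, with the centre mapped to $z$. In that affine chart $z=0$, and the domain and its contraction by $\alpha\in(0,1)$ are
\[
W=\{x\in\R^k:|x|<r\},\qquad D=\{x\in\R^k:|x|<\rho\},\qquad \rho=\alpha r .
\]
The decoder induces a smooth Riemannian metric $g$ on $W$, with Christoffel symbols $\Gamma$. We use nothing else about the decoder. Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

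\paragraph{The walk.}
SORBES starts at $Z_0^\epsilon=0$. While $Z_n^\epsilon\in D$, it draws $\bar v$ uniformly from the unit sphere of $g(Z_n^\epsilon)$, puts $v=\sqrt k\,\bar v$, and moves to
\begin{equation}\label{eq:walk}
Z_{n+1}^\epsilon=Z_n^\epsilon+\epsilon v-\tfrac12\epsilon^2\,\Gamma(Z_n^\epsilon)[v,v].
\end{equation}
It is frozen at its first position outside $D$. We write $Z^\epsilon(t)=Z^\epsilon_{\lfloor t/\epsilon^2\rfloor}$.

Equation~\eqref{eq:walk} is the step of \citet[Algorithm~1 and Eq.~(3)]{schwarz}, with which the PepCompass proof identifies SORBES. The printed PepCompass pseudocode omits the factor $\frac12$ and attaches the sphere to the initial point. We treat both as misprints, since either one taken literally makes the theorem false. Our proof covers the literal versions as well and identifies their limits (Appendix~\ref{app:misprints}).

\paragraph{The statement to be proved.}
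Let $R$ be the geodesic distance from $0$ to the boundary. (The source measures it to $\partial W$ in its main text and to $\partial D$ in its appendix; we cover both.) Theorem~2.1 of \citet{pep} assumes a Ricci bound with constant $-L^2$, where $L\ge1$, and a horizon $T<R^2/(4kL)$. It asserts that $Z^\epsilon$ converges in distribution, in the Skorokhod topology, to Brownian motion of $g$ stopped at $\partial D$, on some event $C\subset\Omega$ with
\begin{equation}\label{eq:source}
\Prob(C)\ge1-\exp\bigl(-R^2/(32T)\bigr).
\end{equation}

\subsection{Sphere-Exit Coupling}\label{sec:coupling}

On $W$ define a symmetric matrix and a symmetric $\R^k$-valued bilinear form by
\[
\sigma(x)=g(x)^{-1/2},\qquad Q(x)[u,u']=-\tfrac12\Gamma(x)[\sigma(x)u,\sigma(x)u'] .
\]
Fix $\rho_1\in(\rho,r)$. Multiply $\sigma$ and $Q$ by a smooth cutoff that equals $1$ on $\{|x|\le\rho_1\}$ and has compact support in $W$, and keep the same names. With $e_1,\dots,e_k$ the standard basis, set
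\[
b(x)=\sum_{j=1}^kQ(x)[e_j,e_j],\qquad F(x,u)=x+\sigma(x)u+Q(x)[u,u].
\]
Our estimates rest on a single property:
\begin{equation}\label{eq:P}
\sigma,\ Q,\ b\text{ are bounded and Lipschitz on }\R^k,\text{ and }\sigma(x)\text{ is invertible for }|x|\le\rho_1 .
\end{equation}
Algorithm~\ref{alg:coupling} builds the walk and the diffusion from one source of noise. It is a device for the proof and leaves the sampler unchanged.

\begin{algorithm}[ht]
\caption{\textsc{Sphere-Exit Coupling}}\label{alg:coupling}
\begin{algorithmic}[1]
\REQUIRE a standard Brownian motion $w$ in $\R^k$, step size $\epsilon\in(0,1]$
\STATE Let $B$ be the strong solution of $dB_t=\sigma(B_t)\,dw_t+b(B_t)\,dt$ with $B_0=0$
\STATE $t_0\gets0$, \ $x_0\gets0$
\FOR{$n=0,1,2,\dots$}
\STATE $t_{n+1}\gets\inf\{t>t_n:|w_t-w_{t_n}|=\epsilon\sqrt k\}$ \hfill (wait until $w$ reaches the sphere)
\STATE $x_{n+1}\gets F(x_n,\,w_{t_{n+1}}-w_{t_n})$ \hfill (step in that direction)
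\ENDFOR
\STATE $N\gets\inf\{n:|x_n|\ge\rho\}$, \ $\tau\gets\inf\{t:|B_t|\ge\rho\}$
\STATE \textbf{return} $Z_n^\epsilon=x_{n\wedge N}$ for $n\ge0$, and $B_{t\wedge\tau}$ for $t\ge0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $g$ be any smooth metric on $W$ and let $\alpha\in(0,1)$. The outputs of Algorithm~\ref{alg:coupling} are the SORBES walk and Brownian motion of $g$ stopped at $\partial D$. For every $T>0$,
\[
\sup_{t\le T}|Z^\epsilon(t)-B_{t\wedge\tau}|\longrightarrow0\quad\text{in probability as }\epsilon\to0 .
\]
In particular, $Z^\epsilon$ converges in distribution to $B_{\cdot\wedge\tau}$ in the Skorokhod topology, and Theorem~2.1 of \citet{pep} holds with $C=\Omega$.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The idea is that the $n$-th sphere is reached at a time close to $n\epsilon^2$, that the walk solves the equation of $B$ up to an error of order $\epsilon$, and that $B$ leaves $D$ soon after it first comes near $\partial D$.

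\section{Results}

\subsection{Comparison with existing proofs}

Table~\ref{tab:compare} lists what each route needs beyond the definition of the limit process. The usual routes compare laws, so they need general theory to pass from a one-step expansion to path space. The coupling compares paths, and Gronwall's inequality does that work.

\begin{table}[ht]
\centering\small
\caption{\textbf{Ingredients of three routes to the theorem.}}\label{tab:compare}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
\textbf{Route}&\textbf{Interior}&\textbf{Boundary}\\
\midrule
\citet{pep}, through \citet{schwarz}&Compactification, Poissonization, generator estimate and core from \citet{jorgensen}, convergence theorem for Feller processes&Radial semimartingale decomposition, Laplacian comparison, martingale time change\\[3pt]
Martingale problem \citep{stroock}&Generator estimate, tightness, Prokhorov's theorem, identification of limit points&Boundary regularity, continuous mapping theorem\\[3pt]
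This paper&Exit times of spheres, It\^o's formula, Doob's and Gronwall's inequalities&It\^o's formula for one exponential\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strength of the conclusion}

Since $\Prob(\Omega)=1$, the bound~\eqref{eq:source} holds for all $R$ and $T$, and the curvature hypothesis is not needed. Paths that reach the boundary are included. The same estimates show that the uniform error is $o(\epsilon^\gamma)$ in probability for every $\gamma<\frac12$ (see the remark after the proof).

Convergence in probability also survives conditioning on any fixed event of positive probability. This includes $\{\tau>T\}$, which the original proof chooses as $C$. We do not claim~\eqref{eq:source} for that particular event. The theorem does not require it, and Appendix~\ref{app:exit} shows that it can fail.

\section*{Conclusions}

Once SORBES and its limit share a Brownian path, convergence reduces to three elementary estimates, and the restrictions in the original statement disappear. Like that statement, our result concerns a fixed chart and exact Christoffel symbols. It does not address the implemented variant that re-estimates the manifold after each step.

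\section*{Impact Statement}

This paper concerns the mathematical guarantee for an existing sampler. It involves no data or experiments and adds no capability for designing biological sequences.

\begin{thebibliography}{99}\small
\bibitem[Armstrong and Brigo(2018)]{armstrong} J.~Armstrong and D.~Brigo. Intrinsic stochastic differential equations as jets. \emph{Proc. R. Soc. A}, 474, 2018. arXiv:1602.03931.
\bibitem[Boscain et~al.(2015)]{boscain} U.~Boscain, R.~Neel, and L.~Rizzi. Intrinsic random walks and sub-Laplacians in sub-Riemannian geometry. arXiv:1503.00725, 2015.
\bibitem[Bouchard et~al.(2013)]{bgg} B.~Bouchard, S.~Geiss, and E.~Gobet. First time to exit of a continuous It\^o process: general moment estimates and $L_1$-convergence rate for discrete time approximations. arXiv:1307.4247, 2013.
\bibitem[Bouchard and Menozzi(2007)]{bm} B.~Bouchard and S.~Menozzi. Strong approximations of BSDEs in a domain. arXiv:0710.1519, 2007.
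\bibitem[Cheng et~al.(2022)]{cheng} X.~Cheng, J.~Zhang, and S.~Sra. Theory and algorithms for diffusion processes on Riemannian manifolds. arXiv:2204.13665, 2022.
\bibitem[Cox and Luesink(2026)]{cox} S.~Cox and E.~Luesink. Stochastic processes on reductive homogeneous and symmetric spaces. arXiv:2610.42025, 2026.
\bibitem[Dokuchaev(2003)]{dokuchaev} N.~Dokuchaev. On $L_1$-distance between first exit times from two regions. arXiv:math/0303257, 2003.
\bibitem[Fukasawa and Ob{\l}\'oj(2015)]{fukasawa} M.~Fukasawa and J.~Ob{\l}\'oj. Efficient discretisation of stochastic differential equations. arXiv:1506.05680, 2015.
\bibitem[Hsu(2002)]{hsu} E.~P. Hsu. \emph{Stochastic Analysis on Manifolds}. American Mathematical Society, 2002.
\bibitem[J{\o}rgensen(1975)]{jorgensen} E.~J{\o}rgensen. The central limit problem for geodesic random walks. \emph{Z. Wahrsch. Verw. Gebiete}, 32:1--64, 1975.
\bibitem[Kuwada(2012)]{kuwada} K.~Kuwada. Convergence of time-inhomogeneous geodesic random walks and its application to coupling methods. arXiv:1210.3138, 2012.
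\bibitem[Milstein(1998)]{milstein} G.~N. Milstein. On the mean-square approximation of a diffusion process in a bounded domain. \emph{Stochastics Stochastics Rep.}, 64, 1998.
\bibitem[Milstein and Tretyakov(1999)]{mt} G.~N. Milstein and M.~V. Tretyakov. Simulation of a space-time bounded diffusion. \emph{Ann. Appl. Probab.}, 9:732--779, 1999.
\bibitem[Mo\.zejko et~al.(2025)]{pep} M.~Mo\.zejko et~al. PepCompass: Navigating peptide embedding spaces using Riemannian geometry. arXiv:2510.01988, 2025.
\bibitem[Muller(1956)]{muller} M.~E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.}, 27:569--589, 1956.
\bibitem[Nash(1956)]{nash} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.
\bibitem[Schwarz et~al.(2022)]{schwarz} S.~Schwarz, M.~Herrmann, A.~Sturm, and M.~Wardetzky. Efficient random walks on Riemannian manifolds. arXiv:2202.00959, 2022.
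\bibitem[Skorokhod(1965)]{skorokhod} A.~V. Skorokhod. \emph{Studies in the Theory of Random Processes}. Addison-Wesley, 1965.
\bibitem[Stroock and Varadhan(1979)]{stroock} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem[Zhan and Sugiyama(2026)]{zhan} Z.~Zhan and M.~Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler--Maruyama scheme. arXiv:2603.03626, 2026.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\paragraph{Random walks on manifolds.}
\citet{jorgensen} proved the invariance principle for geodesic walks, and \citet{schwarz} extended it to second-order retractions on compact manifolds. For other general settings, see \citet{kuwada} and \citet{boscain}. Our proof uses none of these convergence results.

\paragraph{Embeddings and walks on spheres.}
Embedding a walk in Brownian motion and then controlling the clock is the method of \citet{skorokhod}. Exits from spheres appear in \citet{muller}. \citet{milstein} and \citet{mt} use exits from small sets to approximate diffusions in bounded domains in mean square. The times $t_n$ are exactly those of \citet[Eq.~(3.4)]{fukasawa}, whose Euler scheme multiplies the drift by the random duration $t_{n+1}-t_n$. SORBES never sees that duration, so we recover the drift from its quadratic term.

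\paragraph{Jets and strong approximation.}
\citet{armstrong} showed that applying a nonlinear map to Brownian increments on a deterministic grid approximates an It\^o diffusion whose drift is half the Laplacian of the map. Step~2 below is a version of this principle on the random grid $(t_n)$, where the increments are bounded. \citet{zhan} and \citet{cox} obtain strong rates for geometric schemes with Gaussian increments, and \citet{cheng} treat non-Gaussian walks under curvature bounds. Our setting is easier than theirs in one respect: a single chart suffices.

\paragraph{Exit times.}
Bounding the gap between two exit times by applying It\^o's formula to a test function is a standard technique \citep{dokuchaev,bm,bgg}. Lemma~\ref{lem:shell} is an elementary instance, which we prove in full.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We work in the augmented filtration of $w$. We first check that Algorithm~\ref{alg:coupling} produces the right two processes.

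\paragraph{The diffusion.}
By~\eqref{eq:P}, the equation for $B$ has a unique strong solution for all time. On $\{|x|\le\rho_1\}$ we have $\sigma\sigma^\top=(g^{ij})$ and $b^l=-\frac12g^{ij}\Gamma^l_{ij}$, with summation over repeated indices. The generator of $B$ there is therefore
\[
\tfrac12g^{ij}\bigl(\partial_i\partial_j-\Gamma^l_{ij}\partial_l\bigr)=\tfrac12\Delta_g .
\]
Thus $B_{\cdot\wedge\tau}$ is Brownian motion of $g$ stopped at $\partial D$, in its usual coordinate form \citep[Chapter~3]{hsu}.

\paragraph{The walk.}
Let $\eta$ be the exit time of $w$ from the ball of radius $\sqrt k$. For integers $m\ge0$, independence of increments gives $\Prob(\eta>m)\le\Prob(|w_1|\le2\sqrt k)^m$, so $\eta$ has finite variance. Optional stopping of $|w_t|^2-kt$ gives $\E\eta=1$.

By the strong Markov property and scaling, the durations $t_{n+1}-t_n$ are independent copies of $\epsilon^2\eta$. In particular $t_n\to\infty$. By the strong Markov property and orthogonal invariance, the increments $w_{t_{n+1}}-w_{t_n}$ are independent and uniform on the sphere of radius $\epsilon\sqrt k$.

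For $x\in D$, the matrix $\sigma(x)$ is an isometry from Euclidean space onto $(\R^k,g(x))$. Hence for $n<N$, given the past, $\sigma(x_n)(w_{t_{n+1}}-w_{t_n})$ has the law of $\epsilon v$ in~\eqref{eq:walk}. So $(x_{n\wedge N})$ is the SORBES walk.

\begin{recalled}[Convergence, restated]
For every $T>0$, $\sup_{t\le T}|Z^\epsilon(t)-B_{t\wedge\tau}|\to0$ in probability as $\epsilon\to0$. Consequently $Z^\epsilon\to B_{\cdot\wedge\tau}$ in distribution in the Skorokhod topology.
\end{recalled}

\begin{proof}
Put $S=T+1$. The letter $K$ denotes constants that depend only on $\sigma,Q,k,\rho,\rho_1,T$. Let $X_t=x_n$ for $t_n\le t<t_{n+1}$, and define
\[
\theta(t)=t_{\lfloor t/\epsilon^2\rfloor},\qquad
\zeta=S\wedge\inf\{t:|X_t|\ge\rho\},\qquad
\tau_a=S\wedge\inf\{t:|B_t|\ge a\}.
\]
The three errors are
\[
\Ec=\sup_{t\le T}|\theta(t)-t|,\qquad
\Ep=\sup_{t\le S}|X_t-B_t|,\qquad
\Ex=|\zeta-\tau_\rho| .
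\]
If $\Ec\le1$ and $t\le T$, then $\theta(t)\le S$, so $Z^\epsilon(t)=X_{\theta(t)\wedge\zeta}$. Also $B_{t\wedge\tau}=B_{t\wedge\tau_\rho}$. Therefore, on $\{\Ec\le1\}$,
\begin{equation}\label{eq:split}
\sup_{t\le T}|Z^\epsilon(t)-B_{t\wedge\tau}|\le\Ep+\operatorname{osc}(\Ec+\Ex),
\end{equation}
where $\operatorname{osc}(h)=\sup\{|B_s-B_t|:s,t\le S,\ |s-t|\le h\}$. The process $B$ is continuous and does not depend on $\epsilon$, so it suffices to show that each error tends to $0$ in probability.

\medskip\noindent\textbf{Step 1: the clock.}
The sequence $t_n-n\epsilon^2$ is a centred random walk whose steps have variance $\epsilon^4\operatorname{Var}\eta$. By Doob's inequality,
\[
\E\max_{n\le T/\epsilon^2}|t_n-n\epsilon^2|^2\le4T\epsilon^2\operatorname{Var}\eta .
\]
Rounding $t$ down to a multiple of $\epsilon^2$ costs at most $\epsilon^2$, so $\E\,\Ec^2\le K\epsilon^2$.

\medskip\noindent\textbf{Step 2: the path.}
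For $t_n\le t<t_{n+1}$ put $u_t=w_t-w_{t_n}$ and $Y_t=F(X_t,u_t)$. Since $|u_t|\le\epsilon\sqrt k$, we have $|X_t-Y_t|\le K\epsilon$. The process $Y$ starts at $0$ and is continuous, because $F(x_n,w_{t_{n+1}}-w_{t_n})=F(x_{n+1},0)$. On each interval $[t_n,t_{n+1}]$, It\^o's formula for the quadratic polynomial $F(x_n,\cdot)$ gives
\[
dY_t=\sigma(X_t)\,dw_t+2Q(X_t)[u_t,dw_t]+b(X_t)\,dt .
\]
Integrate and subtract the equation of $B$:
\begin{align*}
X_t-B_t={}&(X_t-Y_t)+2\int_0^tQ(X_s)[u_s,dw_s]\\
&+\int_0^t\bigl(\sigma(X_s)-\sigma(B_s)\bigr)dw_s+\int_0^t\bigl(b(X_s)-b(B_s)\bigr)ds .
\end{align*}
All integrands are bounded, so $f(t)=\E\sup_{s\le t}|X_s-B_s|^2$ is finite. In norm, the first integrand is at most $K\epsilon$ and the other two are at most $K|X_s-B_s|$. Doob's inequality, the It\^o isometry and Cauchy--Schwarz give
\[
f(t)\le K\epsilon^2+K\int_0^tf(s)\,ds,\qquad t\le S .
\]
By Gronwall's inequality, $\E\,\Ep^2=f(S)\le K\epsilon^2$.

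\medskip\noindent\textbf{Step 3: the exit.}
Let $0<\delta<\min(\rho,\rho_1-\rho)$ and write $\tau_\pm=\tau_{\rho\pm\delta}$. Suppose $\Ep<\delta$. Then $|X_t|<\rho$ for $t<\tau_-$, and $|X_{\tau_+}|>\rho$ if $\tau_+<S$. So $\zeta$, like $\tau_\rho$, lies in $[\tau_-,\tau_+]$, and $\Ex\le\tau_+-\tau_-$.

\begin{lemma}[Crossing a thin shell]\label{lem:shell}
$\E(\tau_+-\tau_-)\le K\delta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:P} and compactness there is $\lambda>0$, independent of $\delta$, such that
\[
\tfrac12\lambda^2|\sigma(x)^\top\nu|^2+\lambda\langle\nu,b(x)\rangle\ge1\qquad\text{whenever }|x|\le\rho_1,\ |\nu|=1 .
\]
Take $\nu=B_{\tau_-}/(\rho-\delta)$ if $\tau_-<S$, and $\nu=e_1$ otherwise. This unit vector is known at time $\tau_-$. For $\tau_-\le t\le\tau_+$ we have $|B_t|\le\rho+\delta$, so $H_t=\langle\nu,B_t-B_{\tau_-}\rangle$ lies in $[-2\rho,2\delta]$. Apply It\^o's formula to $e^{\lambda H_t}$ between the bounded stopping times $\tau_-$ and $\tau_+$. The stochastic integral has a bounded integrand and hence mean zero, so
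\[
e^{2\lambda\delta}-1\ \ge\ \E\,e^{\lambda H_{\tau_+}}-1\ \ge\ \E\int_{\tau_-}^{\tau_+}e^{\lambda H_t}\,dt\ \ge\ e^{-2\lambda\rho}\,\E(\tau_+-\tau_-).\qedhere
\]
\end{proof}

Step~2, the lemma and Markov's inequality now give, for every $h>0$,
\begin{equation}\label{eq:exit}
\Prob(\Ex>h)\le\Prob(\Ep\ge\delta)+\Prob(\tau_+-\tau_->h)\le K\Bigl(\frac{\epsilon^2}{\delta^2}+\frac\delta h\Bigr).
\end{equation}
With $\delta=\sqrt\epsilon$ the right side tends to $0$. By~\eqref{eq:split}, this proves uniform convergence in probability.

Finally, steps have length at most $K\epsilon$, so for small $\epsilon$ both stopped processes stay in the compact set $\{|x|\le\rho_1\}\subset W$. There the Euclidean and geodesic distances are comparable. The Skorokhod distance on $[0,T]$ is at most the uniform distance, so convergence in distribution follows. Since the coupling does not depend on $T$, it follows on $[0,\infty)$ as well.
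\end{proof}

\paragraph{Remark.}
Taking $\delta=A\epsilon$ and $h=A^2\epsilon$ in~\eqref{eq:exit} gives $\limsup_{\epsilon\to0}\Prob(\Ex>A^2\epsilon)\le K(A^{-2}+A^{-1})$ for every $A>0$. So all three errors are $O(\epsilon)$ in probability. Because $B$ has bounded coefficients, its paths on $[0,S]$ are H\"older continuous of every order below $\frac12$. By~\eqref{eq:split}, $\epsilon^{-\gamma}\sup_{t\le T}|Z^\epsilon(t)-B_{t\wedge\tau}|\to0$ in probability for every $\gamma<\frac12$.

\medskip
The two subsections below justify our reading of the original statement. The proof above does not depend on them.

\subsection{On the printed form of the update}\label{app:misprints}

Replacing $\frac12$ by a constant $c$ in~\eqref{eq:walk} amounts to taking $Q[u,u']=-c\,\Gamma[\sigma u,\sigma u']$. Sampling directions at the initial point amounts to taking $\sigma\equiv g(0)^{-1/2}$ before the cutoff. Both changes preserve~\eqref{eq:P}, so our proof shows that each variant converges to the stopped solution of its own equation $dB=\sigma\,dw+b\,dt$.

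These limits need not be Brownian. Take $k=1$ and $g(x)=e^{2x}$, so that $\Gamma=1$. This metric comes from the decoder $x\mapsto\psi(e^x)$, where $\psi$ traces a circle in the probability simplex at unit speed. The limit has generator $\sigma^2(\frac12\partial_x^2-c\,\partial_x)$, with $\sigma(0)=1$.

If $c=1$, the mean of $e^x$ at time $T$ is $1-T/2+o(T)$ as $T\to0$, whereas for stopped Brownian motion of $g$ it is $1$. An exceptional event of probability at most $e^{-R^2/(32T)}=o(T)$ cannot account for this gap. If $\sigma\equiv1$, the limit has quadratic variation $t$ until it exits, whereas Brownian motion of $g$ has $\int_0^te^{-2B_s}ds$. The two laws are then mutually singular.

\subsection{On the event that Brownian motion does not exit}\label{app:exit}

The bound~\eqref{eq:source} can fail for $C=\{\tau>T\}$, even when $\operatorname{Ric}\ge-L^2g$ everywhere. Take $k=2$, $\rho=\tanh50<r<1$, and the hyperbolic metric $g=4(1-|x|^2)^{-2}I$. Then $\operatorname{Ric}=-g$, so $L=1$ is allowed, and the distance from $0$ to $\partial D$ is $R=100$. The function $\varphi(x)=-\log(1-|x|^2)$ satisfies $\Delta_g\varphi=1$, so
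\[
\E(\tau\wedge T)=2\,\E\,\varphi(B_{\tau\wedge T})\le4\log\cosh50\le200 .
\]
The horizon $T=625$ is below $R^2/(4kL)=1250$, yet
\[
\Prob(\tau>T)\le\frac{200}{625}=0.32<1-e^{-1/2}=1-\exp\bigl(-R^2/(32T)\bigr).
\]
Measuring $R$ to $\partial W$ only increases the right side. The original argument breaks where it bounds $(k-1)(LR+1)$ by $2kL$, which is false for large $R$.

This metric also comes from a decoder. Extend $g$ from $\{|x|\le r\}$ to a smooth $4\mathbb{Z}^2$-periodic metric on $\R^2$. By \citet[Theorem~2]{nash}, every compact smooth Riemannian surface embeds smoothly and isometrically in an arbitrarily small ball of $\R^{17}$. The quotient torus therefore embeds isometrically in the $20$-dimensional simplex of distributions on $21$ letters, and composing with the quotient map gives the decoder.

Theorem~\ref{thm:main} applies to this example unchanged, because it discards no paths.

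\end{document}
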